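# The added value of higher-order HSIC-ANOVA statistics: minimax screening of polynomial simulators from a Monte Carlo sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a deterministic simulator which is an unknown polynomial of total degree at most $m\ge2$ in $d$ independent uniform inputs, observed at $n$ random points. We determine, up to constants depending only on $m$, the smallest total Sobol' index that any test can tell from zero, for all $2\le n\le c_m d^m$. Beyond $d^m$ runs, interpolation settles the question. The detection boundary is an explicit piecewise power function of $n$ and $d$. For $m=4$ it has six regimes, one of which is $d^{1/8}n^{-3/8}$. It is attained by a total-order HSIC-ANOVA statistic, with Sobolev kernels weighted by $d^{-1/2}$ and an output kernel containing linear and quadratic features, together with $\lfloor m/2\rfloor$ cross statistics. On the same range, tests that see only the tested input and the output have boundary $n^{-1/(2m-2)}$. For $m\ge4$, higher-order information therefore starts to improve the rate at $n=d^{(m-1)/(m+1)}$. This answers, for polynomial simulators, a question raised by Sarazin, Marrel, Da Veiga and Chabridon.

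**Résumé.** Pour un simulateur polynomial de degré total au plus $m$ en $d$ entrées uniformes indépendantes, observé en $n$ points aléatoires avec $2\le n\le c_md^m$, on détermine l'ordre du plus petit indice de Sobol' total détectable. Cet ordre est atteint par une statistique HSIC-ANOVA totale pondérée, complétée par des statistiques croisées. On en déduit la taille d'échantillon à partir de laquelle l'information d'ordre supérieur améliore la vitesse de détection.

**2020 Mathematics Subject Classification.** 62G10, 62C20, 46E22, 65C20.

**Keywords and phrases:** Sensitivity analysis, screening, HSIC-ANOVA indices, Sobolev kernels, polynomial chaos, minimax testing.

## 1. Introduction

### 1.1. Screening with kernels

Screening is the search for the inputs of a simulator $Y=g(X_1,\dots,X_d)$ that can be frozen. Its reference criterion is the total Sobol' index [13], which vanishes exactly when $g$ does not depend on the input. Often the only data are the runs of one Monte Carlo sample. A common practice is then to test each pair $(X_i,Y)$ for independence with the Hilbert-Schmidt independence criterion (HSIC) [8, 10, 12].

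The HSIC-ANOVA decomposition of Da Veiga [9] adds interaction terms and total-order indices to this toolbox. A test based on the latter was proposed in [20], and dependent inputs are treated in [16]. Sarazin, Marrel, Da Veiga and Chabridon [21] identified the features of the Sobolev kernels used in this decomposition. Their paper ends by asking what total-order indices add to first-order ones, the two being almost equal in the experiments of [9].

### 1.2. Detection rates

Minimax rates are known for HSIC tests [1] and for tests of significance of a variable [7, 17], over smoothness classes in fixed dimension. In high-dimensional linear regression with known noise level and no sparsity, the smallest detectable squared signal has order $\min(\sqrt d/n,\,n^{-1/2})$ [14]. The first term comes from a statistic on pairs of observations (see also [15]), and the second from the variance of the response.

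For polynomials, the closest work is that of Andoni, Panigrahy, Valiant and Zhang [2]. They observed that correlating $Y^2$ with univariate orthogonal polynomials reveals the highest power in which a variable occurs, and used this to learn sparse polynomials. Their observation is one ingredient of our test. Dimension-free tests of sparsity are studied in [3]. None of these works gives the detection boundary for one input of a polynomial without sparsity, which is the model behind polynomial chaos expansions [24].

### 1.3. From feature maps to detection boundaries

We split the question of [21] into three.

**(Q1)** What is the smallest total Sobol' index that can be detected from $n$ runs in dimension $d$?

**(Q2)** Can statistics of HSIC-ANOVA type reach this limit?

**(Q3)** From which sample size do they outperform every test based on the pair $(X_i,Y)$?

All three are answered below, up to constants, for polynomial simulators of fixed degree with independent uniform inputs. Unlike in the linear model, the boundary is in general smaller than the minimum of a variance rate and a pair rate. To stay hidden, an input must keep $\mathbb E[Y^2\mid X_i]$ nearly constant. This requires compensating terms with higher powers of that input. These terms have less degree left for the other inputs, which exposes them to interaction indices of low order. The boundary results from the whole chain of compensations.

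### 1.4. Organization of the document

- Section 2 fixes the notation and the testing problem.
- Section 3 states the results.
- Section 4 builds the test and proves the upper bounds.
- Section 5 builds simulators with undetectable inputs and proves the lower bounds.

Section 6 concludes. Three technical proofs are placed in Appendix A.

## 2. Basic reminders on sensitivity measures

This section introduces the simulators, the indices and the testing problem. The vector $X$ is uniform on $[0,1]^d$ with $d\ge2$, the tested input is $X_1$, and $X_{-1}$ collects the others. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathrm L^2$ of the uniform distribution when applied to functions. Constants, including those in $\lesssim$ and $\asymp$, depend only on the degree bounds and on the Sobolev order $r$, which can be taken equal to $1$.

### 2.1. Polynomial simulators

Let $g=\sum_u g_u$ be the Hoeffding decomposition of a non-constant simulator. The total Sobol' index of $X_1$ is
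$$\tau(g)=\sum_{u\ni1}\|g_u\|^2\big/\,\mathbb V(Y).$$

We denote by $\mathcal G_m$ the space of polynomials of total degree at most $m$. With $t=x_1$, any $g\in\mathcal G_m$ can be written as
$$g(x)=\sum_{j=0}^m t^jf_j(x_{-1}),\qquad \deg f_j\le m-j,\qquad b_j:=\|f_j\|^2. \tag{2.1}$$
We set $f_j=0$ for $j>m$. Let $\Pi_\ell$ be the orthogonal projection that keeps the Hoeffding components involving at most $\ell$ variables. Then $\Pi_{m-j}f_j=f_j$ for $j\le m$. Equivalence of norms on univariate polynomials of degree at most $m$ gives
$$\sum_{u\ni1,\ |u|\le\ell+1}\|g_u\|^2=\Big\|\sum_{j\ge1}\big(t^j-\tfrac1{j+1}\big)\Pi_\ell f_j\Big\|^2\asymp\sum_{j\ge1}\|\Pi_\ell f_j\|^2. \tag{2.2}$$
In particular $\tau(g)\mathbb V(Y)\asymp\sum_{j\ge1}b_j$. In the same way, $\|g\|^2\asymp\sum_{j\ge0}b_j$.

We also use the equivalence of moments for polynomials under log-concave measures [6]. If $f$ has degree at most $m$ on a cube of any dimension and $2\le s<\infty$, then
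$$\|f\|_{\mathrm L^s}\le C(m,s)\,\|f\|. \tag{2.3}$$

### 2.2. HSIC-ANOVA indices

Fix $r\ge1$ and let $1+k$ be the unanchored Sobolev kernel of order $r$ [21, Theorem 3.3]. The kernel $k$ is continuous and $\int_0^1k(x,x')\,dx'=0$. The reproducing kernel Hilbert space (RKHS) of $1+k$ contains all polynomials. The output kernel is
$$K_Y(y,y')=yy'+y^2y'^2+K_0(y,y'), \tag{2.4}$$
where $K_0$ is any continuous kernel bounded by $1$. A Gaussian $K_0$ makes $K_Y$ characteristic, and $K_0=0$ is also allowed.

If $(X',Y')$ is an independent copy of $(X,Y)$, the HSIC-ANOVA term of a non-empty set $u$ is [9]
$$\mathrm{HSIC}_u=\mathbb E\Big[K_Y(Y,Y')\prod_{i\in u}k(X_i,X_i')\Big]\ge0 .$$
For $0\le\gamma\le1$, define
$$H_\gamma=\sum_{u\ni1}\gamma^{|u|-1}\,\mathrm{HSIC}_u. \tag{2.5}$$
Thus $H_0=\mathrm{HSIC}(X_1,Y)$, and $\gamma H_\gamma$ is the numerator of the total-order index for the ANOVA kernel $1+\gamma k$. Such weights are classical in quasi-Monte Carlo theory [23].

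### 2.3. The screening problem

The data are $n$ independent copies of $(X,g(X))$, without noise.

**Definition 2.1.** A test *detects* $\varepsilon$ on a class $\mathcal G$ if it satisfies two conditions:

- it rejects with probability at most $0.1$ for every $g\in\mathcal G$ that does not depend on $x_1$;
- it rejects with probability at least $0.9$ for every $g\in\mathcal G$ with $\tau(g)\ge\varepsilon$.

The *detection boundary* $\varepsilon^*(\mathcal G)$ is the infimum of the $\varepsilon>0$ detected by some test. The same infimum over tests that use only the pairs $(X_1,Y)$ is denoted by $\varepsilon^*_{\rm pair}(\mathcal G)$.

Both boundaries are at most $1$, since the second condition is empty for $\varepsilon>1$.

## 3. Detection boundaries

Section 3.1 answers (Q1) and (Q2) for total degree, and Section 3.2 answers (Q3). Section 3.3 treats a second truncation scheme.

### 3.1. Simulators of bounded total degree

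Let $m\ge2$ and $2\le n\le d^m$. Put
$$\delta=n^{-1/2},\qquad e_j=\frac{d^{(m-j)/2}}{n}\quad(j\ge0),\qquad J=m-\Big\lceil\frac{\log n}{\log d}\Big\rceil .$$
Then $0\le J\le m-1$ and $e_{J+1}<\delta\le e_J$. When $J\ge2$, define
$$A_J=\delta,\qquad A_j=\sqrt{A_{j+1}\,e_{j+1}}\quad(2\le j<J). \tag{3.1}$$
In closed form, $A_j=e_{j+2}\,(n\,d^{J+2-m})^{2^{j-J-1}}$. A downward induction gives
$$e_{j+2}\le A_j\le e_j,\qquad A_2\ge A_3\ge\dots\ge A_J=\delta. \tag{3.2}$$
The rate is
$$\rho=\rho_m(n,d)=\begin{cases}e_1&\text{if }J=0,\\ \delta&\text{if }J=1,\\ \min\big\{e_2,\ A_2^{1/2},\ A_3^{1/3},\dots,A_J^{1/J}\big\}&\text{if }J\ge2.\end{cases} \tag{3.3}$$

**Theorem 3.1.** *For every $m\ge2$ there are constants $c,C>0$ such that the following holds for all $d\ge2$.*

*(a) If $2\le n\le d^m$, the test of Definition 4.1 detects $C\rho$ on $\mathcal G_m$.*

*(b) If $2\le n\le c\,d^m$, no test detects $c\rho$ on $\mathcal G_m$. On this range, therefore,*
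$$\boxed{\ \varepsilon^*(\mathcal G_m)\asymp\rho_m(n,d)\ }.$$

*(c) If $n>\binom{d+m-1}{m}$, in particular if $n>d^m$, then $\varepsilon^*(\mathcal G_m)=0$.*

Parts (a) and (c) are proved in Section 4.3, and part (b) in Section 5.2.

**Example 3.2.** For $m=2$, the rate is $\min(n^{-1/2},\sqrt d/n)$. For $m=3$, it is successively $n^{-1/4}$, $\sqrt d/n$, $n^{-1/2}$ and $d/n$, with changes at $n=d^{2/3}$, $d$ and $d^2$. For $m=4$, it is as follows.

| Range of $n$ | $[2,d^{3/5}]$ | $[d^{3/5},d]$ | $[d,d^{4/3}]$ | $[d^{4/3},d^2]$ | $[d^2,d^3]$ | $[d^3,d^4]$ |
|---|---|---|---|---|---|---|
| $\rho_4(n,d)$ | $n^{-1/6}$ | $d^{1/8}n^{-3/8}$ | $n^{-1/4}$ | $d/n$ | $n^{-1/2}$ | $d^{3/2}/n$ |

**Remark 3.3.** About $d^{m-1}$ coefficients of $g$ involve $x_1$, so the analogy with linear regression suggests the rate $e_1$. This is too pessimistic. For instance, if $d^{m/2}\le n\le d^{m-2}$, then $e_2\le1/d$ and $A_j\ge e_2d^{-j/2}\ge e_2^j$. Hence $\rho=e_2=e_1/\sqrt d$.

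### 3.2. Comparison with first-order information

**Theorem 3.4.** *For $m\ge2$, a small enough $c>0$ and $2\le n\le c\,d^m$, one has $\varepsilon^*_{\rm pair}(\mathcal G_m)\asymp n^{-1/(2m-2)}$. This rate is attained by the first-order test of Definition 4.1.*

The upper bound is proved in Section 4.3 and the lower bound in Appendix A.3.

**Corollary 3.5.** *Let $\nu_2=1$, $\nu_3=2/3$, and $\nu_m=(m-1)/(m+1)$ for $m\ge4$. Assume $2\le n\le c\,d^m$. There is $\theta_m>0$ such that*
$$\frac{\varepsilon^*(\mathcal G_m)}{\varepsilon^*_{\rm pair}(\mathcal G_m)}\asymp1\quad\text{if }n\le d^{\nu_m},\qquad \frac{\varepsilon^*(\mathcal G_m)}{\varepsilon^*_{\rm pair}(\mathcal G_m)}\lesssim\Big(\frac{d^{\nu_m}}n\Big)^{\theta_m}\quad\text{if }n\ge d^{\nu_m}.$$

*Proof.* For $m\le3$, this is read from Example 3.2. Let $m\ge4$. If $n>d$, then $J\le m-2$ and $\rho\le n^{-1/(2m-4)}$, which suffices.

If $n\le d$, then $J=m-1$. With $y=\delta^{1/J}=n^{-1/(2m-2)}$,
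$$e_J/y^{J-2}=(d^{\nu_m}/n)^{(J+2)/(2J)},\qquad A_{J-1}=y^{J-1}\big(e_J/y^{J-2}\big)^{1/2}.$$
This proves the second claim. If $n\le d^{\nu_m}$, then $e_J\ge y^{J-2}$ and $\sqrt d\,y\ge1$. So $e_j\ge y^{j-2}$ for $2\le j\le J$, and (3.1) yields $A_j\ge y^j$. Hence $\rho=y$. $\square$

### 3.3. Simulators of bounded interaction order

Let $\mathcal G_{p,q}$ be spanned by the monomials that involve at most $q$ variables, each with exponent at most $p$. On this class, the total-order statistic is optimal by itself.

**Theorem 3.6.** *For $p\ge1$, $q\ge2$, a small enough $c>0$ and $2\le n\le c\,d^q$,*
$$\varepsilon^*(\mathcal G_{p,q})\asymp\rho':=\min\big\{n^{-1/(2p)},\ d^{(q-1)/2}/n\big\}.$$
*This rate is attained by the total-order test of Definition 4.1.*

The two bounds are proved in Sections 4.3 and 5.3.

## 4. Construction of an optimal test

Section 4.1 defines the test and describes what it sees. Section 4.2 shows that a simulator on which it sees nothing has a small total index. Section 4.3 combines the two.

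### 4.1. Total-order and cross statistics

Let $\psi_0,\dots,\psi_m$ be the polynomials of degree at most $m$ such that $\int_0^1\psi_j(t)\,t^i\,dt=\mathbf 1_{i=j}$ for $0\le i\le m$. Then $f_j=\mathbb E[\psi_j(X_1)Y\mid X_{-1}]$. Let $L_\ell$ be the kernel of the orthogonal projection onto polynomials of total degree at most $\ell$ in $x_{-1}$. For $z=(x,y)$ and $z'=(x',y')$, set
$$F_0(z,z')=k(x_1,x_1')\prod_{i\ge2}\big(1+\gamma k(x_i,x_i')\big)\,K_Y(y,y'),$$
and, for even $l$ with $2\le l\le m$,
$$F_l(z,z')=\tfrac12\big[\psi_0(x_1)\psi_l(x_1')+\psi_l(x_1)\psi_0(x_1')\big]\,L_{m-l}(x_{-1},x_{-1}')\,yy'.$$
Let $U_l$ be the average of $F_l$ over pairs of distinct runs. Since $\deg f_l\le m-l$,
$$\mathbb E\,U_0=H_\gamma,\qquad \mathbb E\,U_l=\langle f_0,f_l\rangle\quad(l\ge2). \tag{4.1}$$
We call the $U_l$ with $l\ge2$ *cross statistics*. HSIC-ANOVA terms measure the size of components, whereas these measure inner products between them.

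Let $v_l$ be the conditional expectation of $U_l^2$ when the first coordinates of the runs are replaced by fresh uniform draws, all other data being fixed. This calibration follows the idea of conditional randomization [5].

**Definition 4.1.** Use the first $\lfloor n/2\rfloor$ runs to compute the empirical mean and standard deviation of the output. Do not reject if $n<4$ or if this standard deviation is zero. Otherwise, standardize the remaining outputs with these two numbers and compute the statistics on the remaining runs, with $\gamma=d^{-1/2}$. Reject if
$$U_l^2>10\,m\,v_l\quad\text{for some }l\in\{0,2,4,\dots\},\ l\le m.$$
The *total-order test* uses $U_0$ only. The *first-order test* uses $U_0$ only, with $\gamma=0$.

There are at most $m$ statistics. By the conditional Markov inequality, each of these tests rejects with probability at most $0.1$ for every simulator that does not depend on $x_1$, polynomial or not.

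**Proposition 4.2.** *Let $g\in\mathcal G_m$ with $\|g\|^2\le3$, and let $0\le\gamma\le d^{-1/2}$. Compute the statistics on $\lceil n/2\rceil\ge2$ runs of $g$, without further standardization. Put $s_0=1/n$ and $s_l=e_l+\delta$ for $l\ge2$. There is a constant $K$ such that*
$$|\mathbb E\,U_l|>Ks_l\ \Longrightarrow\ \mathbb P\big(U_l^2>10\,m\,v_l\big)\ge0.95.$$

The proof, a variance computation, is in Appendix A.1. It explains the weight: $\mathbb E\prod_{i\ge2}(1+\gamma k(X_i,X_i'))^2=(1+\gamma^2\|k\|^2)^{d-1}$ is bounded for $\gamma=d^{-1/2}$, but exponential in $d$ for $\gamma=1$.

### 4.2. Consequences of small indices

For $1\le s\le j$, write $I_{js}=|\langle f_{j-s},f_{j+s}\rangle|$.

**Lemma 4.3.** *Let $g\in\mathcal G_m$ satisfy $H_\gamma\lesssim1/n$ with $\gamma=d^{-1/2}$. Then, for $j\ge1$ and $\ell\ge0$,*
$$\|\Pi_\ell f_j\|^2\lesssim d^{\ell/2}/n, \tag{4.2}$$
$$b_j\lesssim\delta+\sum_{s=1}^jI_{js}. \tag{4.3}$$
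*If only $H_0\lesssim1/n$, then (4.3) still holds, and so does (4.2) for $\ell=0$.*

*Proof.* Let $T$ be the integral operator of $k$, and let $f$ be a zero-mean univariate polynomial. If $\langle Tf,f\rangle=0$, then $f$ is $\mathrm L^2$-orthogonal to the RKHS of $1+k$, hence to itself. By finite dimensionality, there is $c\in(0,1]$ such that $\langle Tf,f\rangle\ge c\|f\|^2$ when $\deg f\le2m$.

The term $yy'$ in (2.4) therefore gives $\mathrm{HSIC}_u\ge\langle T^{\otimes|u|}g_u,g_u\rangle\ge c^m\|g_u\|^2$, because $g_u=0$ for $|u|>m$. Together with (2.5) and (2.2), this is (4.2).

The term $y^2y'^2$ gives $H_\gamma\ge H_0\ge c\,\mathbb V(\mathbb E[Y^2\mid X_1])$. So the non-constant coefficients of the polynomial $\mathbb E[Y^2\mid X_1=t]$ are $O(\delta)$. The coefficient of $t^{2j}$ is $b_j+2\sum_{s=1}^j\langle f_{j-s},f_{j+s}\rangle$, which gives (4.3). $\square$

**Lemma 4.4.** *Let $i\ge1$, $y>0$ and $K\ge1$. Let $b_0,\dots,b_i\ge0$ satisfy $b_0\le K$, $b_i\le Ky^i$ and*
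$$b_j\le K\Big(y^j+\max_{1\le s\le\min(j,i-j)}\sqrt{b_{j-s}b_{j+s}}\Big)\qquad(0<j<i).$$
*Then $b_j\le(2K)^{1+j(i-j)}y^j$ for all $j$.*

*Proof.* Let $\beta$ be the maximum of $b_j\,y^{-j}(2K)^{-j(i-j)}$. If it is attained at $0$ or $i$, then $\beta\le K$. Otherwise, note that the mean of the function $j\mapsto j(i-j)$ at the points $j\pm s$ is $j(i-j)-s^2$. The assumption at the maximizing index then gives $\beta\le K+\beta/2$. $\square$

**Proposition 4.5.** *Let $2\le n\le d^m$ and $g\in\mathcal G_m$. Assume that $\|g\|^2\le3$, that (4.2) and (4.3) hold, and that $|\langle f_0,f_l\rangle|\lesssim e_l+\delta$ for even $l\ge2$. Then $\sum_{j\ge1}b_j\lesssim\rho$.*

*Proof.* Taking $\ell=m-j$ in (4.2) gives $b_j\lesssim e_j$ for $j\ge1$. When $s<j$ and $j+s\le m$, one has $I_{js}=|\langle\Pi_{m-j-s}f_{j-s},f_{j+s}\rangle|$. Hence
$$I_{js}\lesssim\sqrt{e_{j+s}\,b_{j+s}}\quad(s<j),\qquad I_{js}\lesssim e_{j+s}+\delta\quad(s\le j), \tag{4.4}$$
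where the case $s=j$ is the assumption on $\langle f_0,f_l\rangle$. In particular, $I_{js}\lesssim\delta$ whenever $j+s>J$.

By (4.3), $b_j\lesssim\min(e_j,\ \delta+e_{j+1})$ for $j\ge1$. This settles the cases $J=0$ and $J=1$. For $J\ge2$, it gives $b_j\lesssim e_2$ for all $j\ge1$, and $b_j\lesssim\delta$ for $j\ge J$.

*Step 1: $b_j\lesssim A_j$ for $2\le j\le J$.* We argue by downward induction, the case $j=J$ being known. Consider a term of (4.3) with $j+s\le J$, and use (4.4) and (3.2).

- If $s<j$, it is $\lesssim\sqrt{e_{j+s}A_{j+s}}=A_{j+s-1}\le A_j$.
- If $s=j$, it is $\lesssim e_{2j}+\delta\le e_{j+2}+\delta\le2A_j$.

All other terms are $\lesssim\delta\le A_j$.

*Step 2: interpolation.* Let $y=A_i^{1/i}$ be the smallest of $A_2^{1/2},\dots,A_J^{1/J}$, so that $y\le1$. By Step 1, $b_j\lesssim A_i=y^i$ for $j\ge i$. We claim that $I_{js}\lesssim y^j$ whenever $1\le j<i<j+s$.

- If $j+s>J$, then $I_{js}\lesssim\delta\le A_i$.
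- If $j+s\le J$ and $s<j$, then $I_{js}\lesssim A_{j+s-1}\le A_i$.
- If $s=j$ and $2j\ge i+2$, then $I_{js}\lesssim e_{i+2}+\delta\le2A_i$.
- If $s=j$ and $2j=i+1\le J$, then $i\ge3$ and $j\le2i/3$. By (4.4), the Cauchy-Schwarz inequality and $b_0\lesssim1$,
$$I_{jj}\lesssim\min\big(e_{i+1},A_{i+1}^{1/2}\big)\le(e_{i+1}A_{i+1})^{1/3}=y^{2i/3}\le y^j.$$

Since $A_i\le y^j$, the claim holds. The terms of (4.3) with $j+s\le i$ are at most $\sqrt{b_{j-s}b_{j+s}}$, and $\delta\le y^j$. So Lemma 4.4 applies, and $b_j\lesssim y$ for all $j\ge1$. As $\rho=\min(e_2,y)$, the proof is complete. $\square$

### 4.3. Proof of the upper bounds

All rates are at least $1/n$, so the upper bounds are trivial for bounded $n$. Let $n$ be large and $g$ non-constant. By (2.3), the kurtosis of $Y$ is bounded. By Chebyshev's inequality, with probability at least $0.98$ the standardized simulator satisfies $\mathbb V(Y)\ge1/2$ and $\|g\|^2\le3$. Standardization does not change $\tau$.

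Condition on such a first half of the sample. By Proposition 4.2, the test rejects with probability at least $0.95$, unless $|\mathbb E\,U_l|\le Ks_l$ for every statistic that it uses. Since $0.98\times0.95>0.9$, it is enough to bound $\tau\asymp\sum_{j\ge1}b_j$ under these inequalities.

*Theorem 3.1(a).* Eq. (4.1), Lemma 4.3 and Proposition 4.5 give $\tau\lesssim\rho$.

*Theorem 3.4.* Since $f_m$ is constant, (4.2) with $\ell=0$ gives $b_m\lesssim1/n$. Thus $I_{js}\lesssim\delta$ for $j+s\ge m$. By (4.3), Lemma 4.4 applies with $i=m-1$ and $y=\delta^{1/(m-1)}$. Hence $\tau\lesssim y$.

*Theorem 3.6.* Take $m=pq$. For $j\ge1$ one has $f_j=\Pi_{q-1}f_j$, so (4.2) gives $\tau\lesssim d^{(q-1)/2}/n$. Since $f_j=0$ for $j>p$, Lemma 4.4 applies with $i=p$ and $y=\delta^{1/p}$. Hence $\tau\lesssim\rho'$.

*Theorem 3.1(c).* The space $\mathcal N$ of polynomials of degree at most $m$ in $x_{-1}$ has dimension $\binom{d+m-1}m\le d^m$. Reject when no element of $\mathcal N$ interpolates the data. If $g\in\mathcal N$, this never happens. If $g\notin\mathcal N$, evaluation at the $n\ge\dim\mathcal N+1$ points is almost surely injective on $\mathcal N+\mathbb Rg$, because a non-zero polynomial vanishes only on a null set. The test then rejects almost surely. $\square$

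## 5. Construction of undetectable inputs

The lower bounds compare two random simulators. Section 5.1 shows that a generic polynomial in some of the inputs acts as observation noise. Sections 5.2 and 5.3 hide the effect of $X_1$ behind it.

### 5.1. A masking polynomial

For the class $\mathcal G_m$, set $q=m$. Put $M=\lfloor(d-1)/(2q)\rfloor$. Among the variables $\sqrt3\,(2x_i-1)$ with $i\ge2$, choose $2q$ disjoint blocks $\xi^{[1]},\dots,\xi^{[2q]}$ of size $M$. If $2\le n\le c\,d^q$ and $c$ is small, then $n\le M^q/2$ and $M$ is as large as we wish. Define
$$\Phi=M^{-q/2}\,\xi^{[1]}\otimes\dots\otimes\xi^{[q]},\qquad g_\star=G\cdot\Phi,$$
where $G$ is a standard Gaussian vector in $\mathbb R^{M^q}$. The polynomial $g_\star$ belongs to the class under study, and $\mathbb E\|g_\star\|^2=1$. Let $N$ be the Gram matrix of the values of $\Phi$ at the $n$ runs. Let $\mathcal E$ be the event that $\Omega=N^{-1}$ exists and has all its diagonal entries at most $4$.

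**Proposition 5.1.** *Assume $2\le n\le c\,d^q$ with $c$ small enough.*

*(a) $\mathbb P(\mathcal E)\ge0.99$.*

*(b) Let $h_0,h_1$ be centered Gaussian random polynomials of bounded degree, independent of $G$, that involve no variable of the first $q$ blocks. Let $\Delta$ be the covariance function of $h_1$ minus that of $h_0$. Suppose that, for independent uniform points $X,X'$,*
$$\mathbb E\,\Delta(X,X)=0,\qquad \mathbb E\,\Delta(X,X)^2\lesssim n^{-1},\qquad \mathbb E\,\Delta(X,X')^2\lesssim n^{-2}. \tag{5.1}$$
*Then, for a small constant $\eta>0$, the laws of the data generated by $g_\star+\eta h_0$ and $g_\star+\eta h_1$ are within $0.1$ in total variation.*

The proof is in Appendix A.2. We use the proposition in the following form.

**Corollary 5.2.** *In the setting of (b), suppose that $h_0$ and $h_1$ belong to the class, that $h_0$ does not depend on $x_1$, and that $\mathbb E\|h_1\|^2\lesssim1$. Suppose also that the coefficient $f$ of $t$ in $h_1$ satisfies $\mathbb E\|f\|^2\ge\varepsilon>0$. Then no test detects $c\varepsilon$, for a small constant $c>0$.*

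*Proof.* Since $f$ is centered Gaussian, $\mathbb E\,e^{-s\|f\|^2}\le(1+2s\varepsilon)^{-1/2}$ for $s>0$. Markov's inequality with $s=1/(2c'\varepsilon)$ gives $\mathbb P(\|f\|^2\le c'\varepsilon)\le\sqrt{ec'}$. Moreover $\|g_\star+\eta h_1\|^2\lesssim1$ with probability at least $0.99$. By (2.2), $\tau(g_\star+\eta h_1)\ge c\varepsilon$ with probability at least $0.98$.

A test that detects $c\varepsilon$ would reject with probability at most $0.1$ under the first law and at least $0.88$ under the second. This contradicts Proposition 5.1(b). $\square$

### 5.2. A chain of compensations

We first choose the sizes of the successive powers of $t$.

**Lemma 5.3.** *If $J\ge2$, there are $B_1,\dots,B_J>0$ such that $B_1=\rho$, $B_1^2\le B_2$, $B_J\le\delta$, $B_j\le e_j$ for all $j$, and*
$$B_j^2\le B_{j+1}\min(B_{j-1},e_{j+1})\qquad(2\le j<J). \tag{5.2}$$

*Proof.* Let $y=A_i^{1/i}\le1$ be as in Step 2 above, so that $A_j\ge y^j$ for $2\le j\le J$. Put $\bar B_j=y^j$ for $j\le i$ and $\bar B_j=A_j$ for $j\ge i$. We check that $\bar B$ satisfies (5.2) with equality.

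- For $i<j<J$, this follows from (3.1) and $e_{j+1}\le A_{j-1}$.
- For $j=i<J$, it follows from (3.1) and $e_{i+1}=A_i^2/A_{i+1}\le y^{i-1}$.
- For $2\le j<i$, we need $e_{j+1}\ge y^{j-1}$. Now $e_i=A_{i-1}^2/A_i\ge y^{i-2}$, while $e_i=d\,e_{i+2}\le d\,y^i$. Hence $\sqrt d\ge1/y$, and $e_{j+1}=d^{(i-j-1)/2}e_i\ge y^{j-1}$.

The last item and (3.2) also give $\bar B_j\le e_j$ for $j\ge2$. Set $B_j=(\rho/y)\bar B_j$. As $\rho\le y$, all these inequalities are preserved. Finally $B_1=\rho\le e_2\le e_1$ and $B_1^2\le\rho y=B_2$. $\square$

*Proof of Theorem 3.1(b).* Write $\xi=\xi^{[q+1]}$, $Q(x,x')=\xi\cdot\xi'/M$ and $R=Q(x,x)\in[0,3]$. Let $Z_\ell$ denote a polynomial $M^{-\ell/2}\,G'\cdot\xi^{\otimes\ell}$ with $G'$ standard Gaussian. Each occurrence below is an independent copy. Its degree is $\ell$ and its covariance is $Q^\ell$. Since $Q(X,X')$ is an average of $M$ bounded centered independent variables, $\|Q^{\ell}\|\lesssim d^{-\ell/2}$. Thus
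$$e_l\,\|Q^{m-l}\|\lesssim1/n\qquad(0\le l\le m). \tag{5.3}$$
Also $\mathbb E R^\ell\ge1$ by Jensen's inequality.

*Case $J\le1$.* Here $\rho=\min(e_1,\delta)$. Take $h_1=\sqrt\rho\,t\,Z_{m-1}$ and $h_0=\sqrt\mu\,Z_m$, where $\mu$ is chosen so that $\mathbb E\Delta(X,X)=0$. Then $\mu\lesssim\rho\le\delta\le e_0$, and (5.1) follows from (5.3). Corollary 5.2 applies with $\varepsilon=\rho$.

*Case $J\ge2$.* Put $w_j=j(J-j)$, $\alpha_1=1$, and $\alpha_j=\min(B_{j-1},e_{j+1})$ for $2\le j<J$. For $1\le j<J$, put
$$\beta_j=B_j^2/\alpha_j,\qquad \sigma_j=2w_jB_j-w_{j+1}\alpha_{j+1}-w_{j-1}\beta_{j-1},$$
where terms with the zero weights $w_0$ or $w_J$ are omitted. Lemma 5.3 gives $\beta_j\le B_{j+1}$. Since $2w_j-w_{j+1}-w_{j-1}=2$, it follows that $2B_j\le\sigma_j\le2w_jB_j$. Define
$$h_1=\sum_{j=1}^{J-1}\Big[\sqrt{w_j}\,\big(\sqrt{\alpha_j}\,R\,t^{j-1}-\sqrt{\beta_j}\,t^{j+1}\big)Z_{m-j-1}+\sqrt{\sigma_j}\,t^jZ_{m-j}\Big]. \tag{5.4}$$
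As $R$ has degree $2$, $h_1\in\mathcal G_m$. The variance of $h_1(x)$ telescopes:
$$\sum_{j=1}^{J-1}\Big[w_j\big(\sqrt{\alpha_j}Rt^{j-1}-\sqrt{\beta_j}t^{j+1}\big)^2R^{m-j-1}+\sigma_jt^{2j}R^{m-j}\Big]=w_1R^m+w_{J-1}\beta_{J-1}\,t^{2J}R^{m-J}. \tag{5.5}$$
Indeed, $\sigma_j$ cancels the coefficient of $t^{2j}R^{m-j}$ for each $1\le j<J$. Take
$$h_0=\sqrt{w_1}\,R\,Z_{m-2}+\sqrt\mu\,Z_m,\qquad \mu=w_{J-1}\beta_{J-1}\,\mathbb E[X_1^{2J}R^{m-J}]\big/\,\mathbb E R^m .$$
Then $\mathbb E\Delta(X,X)=0$. Since $\beta_{J-1}\le B_J\le\delta$, we have $\mu\lesssim\delta$ and $|\Delta(x,x)|\lesssim\delta$.

Now expand $\Delta(x,x')$. The term containing $\alpha_1$ is cancelled by the first term of $h_0$. What remains is a sum of boundedly many terms. Up to bounded factors, they are of three kinds:

- $\alpha_jQ^{m-j-1}$ with $j\ge2$, $\beta_jQ^{m-j-1}$, and $B_jQ^{m-j-1}$. All these coefficients are at most $e_{j+1}$. For $B_j$, this follows from $B_1\le e_2$ and from $B_j=\sqrt{\alpha_j\beta_j}$ when $j\ge2$.
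- $\sigma_jQ^{m-j}$, where $\sigma_j\lesssim e_j$.
- $\mu Q^m$, where $\mu\lesssim\delta\le e_0$.

By (5.3), each has norm $O(1/n)$, so (5.1) holds. Eq. (5.5) gives $\mathbb E\|h_1\|^2\lesssim1$. The coefficient of $t$ in $h_1$ has expected squared norm at least $\sigma_1\mathbb E R^{m-1}\ge2\rho$. Corollary 5.2 concludes. $\square$

**Remark 5.4.** Sums of squares of binomials such as (5.5) are classical in the study of the arithmetic-geometric inequality [18]. Here each binomial is paired with a random polynomial of the largest degree still available. The factor $R$ makes the identity homogeneous. Without it, the fluctuations of $|\xi|^2$ would destroy the cancellation.

### 5.3. Application to bounded interaction order

*Proof of the lower bound in Theorem 3.6.* Let $\widetilde Z$ be the multilinear Gaussian polynomial with covariance $\widetilde Q=\prod_{l=q+1}^{2q-1}(\xi^{[l]}\cdot\xi'^{[l]}/M)$. Then $\|\widetilde Q\|=M^{-(q-1)/2}$ and $\widetilde Q(x,x)\lesssim1$.

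If $p=1$, take $h_1=\sqrt{\rho'}\,t\widetilde Z$ and $h_0=\sqrt{\rho'/3}\,\widetilde Z$.

If $p\ge2$, use (5.4) with $J=p$, with $R$ replaced by $1$, and with each $Z_\ell$ replaced by an independent copy of $\widetilde Z$. Choose $\alpha_j=\rho'^{\,j-1}$, $\beta_j=\rho'^{\,j+1}$ and $\sigma_j=2\rho'^{\,j}$. The same cancellation shows that $h_1(x)$ has variance $(w_1+w_{p-1}\rho'^{\,p}t^{2p})\widetilde Q(x,x)$. Take $h_0=\big(w_1+w_{p-1}\rho'^{\,p}/(2p+1)\big)^{1/2}\widetilde Z$.

In both cases $h_0,h_1\in\mathcal G_{p,q}$ and $\mathbb E\Delta(X,X)=0$. Moreover $|\Delta(x,x)|\lesssim\rho'^{\,p}\le\delta$ and $|\Delta(x,x')|\lesssim\rho'|\widetilde Q(x,x')|$. So (5.1) holds, and Corollary 5.2 applies with $\varepsilon=\rho'$. $\square$

## 6. Conclusion

For polynomial simulators of total degree $m$ with independent uniform inputs, the value of higher-order information depends on the ratio of $\log n$ to $\log d$. Below $d^{\nu_m}$ runs, no procedure improves on the first-order test by more than a constant. Above this size, the gain is polynomial, and Theorem 3.1 gives its exact order up to $c\,d^m$ runs. The Sobolev order $r$ affects only the constants, so the preference for $r=1$ argued in [21] is not visible in these rates.

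Three limitations remain. The constants are not optimized in $m$. For $c\,d^m<n\le\binom{d+m-1}m$, only the upper bound is proved. Finally, the cross statistics are used in the proof of Theorem 3.1, but we have not shown that every test built from HSIC-ANOVA terms alone must be suboptimal.

## References

[1] M. Albert, B. Laurent, A. Marrel, and A. Meynaoui. Adaptive test of independence based on HSIC measures. *The Annals of Statistics*, 50(2):858–879, 2022.

[2] A. Andoni, R. Panigrahy, G. Valiant, and L. Zhang. Learning sparse polynomial functions. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 500–510, 2014.

[3] Y. Bao, A. De, S. Nadimpalli, R. A. Servedio, and N. White. Testing noisy low-degree polynomials for sparsity, 2025. arXiv:2511.07835.

[4] S. Butterworth. On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, 7:536–541, 1930.

[5] E. Candès, Y. Fan, L. Janson, and J. Lv. Panning for gold: "model-X" knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B*, 80(3):551–577, 2018.

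[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8(3):233–248, 2001.

[7] L. Comminges and A. S. Dalalyan. Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electronic Journal of Statistics*, 7:146–190, 2013.

[8] S. Da Veiga. Global sensitivity analysis with dependence measures. *Journal of Statistical Computation and Simulation*, 85(7):1283–1305, 2015.

[9] S. Da Veiga. Kernel-based ANOVA decomposition and Shapley effects – Application to global sensitivity analysis, 2021. Preprint hal-03108628.

[10] M. De Lozzo and A. Marrel. New improvements in the use of dependence measures for sensitivity analysis and screening. *Journal of Statistical Computation and Simulation*, 86(15):3038–3058, 2016.

[11] L. Devroye, A. Mehrabian, and T. Reddad. The total variation distance between high-dimensional Gaussians, 2018. arXiv:1810.08693.

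[12] A. Gretton, O. Bousquet, A. Smola, and B. Schölkopf. Measuring statistical dependence with Hilbert-Schmidt norms. In *Algorithmic Learning Theory*, pages 63–77, 2005.

[13] T. Homma and A. Saltelli. Importance measures in global sensitivity analysis of nonlinear models. *Reliability Engineering & System Safety*, 52(1):1–17, 1996.

[14] Yu. I. Ingster, A. B. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526, 2010.

[15] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31, 2018.

[16] T. Larsen and A. Alexanderian. A new kernel-based approach for the global sensitivity analysis of models with correlated inputs, 2026. arXiv:2603.00849.

[17] A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth. The projected covariance measure for assumption-lean variable significance testing, 2022. arXiv:2211.02039.

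[18] B. Reznick. Forms derived from the arithmetic-geometric inequality. *Mathematische Annalen*, 283:431–464, 1989.

[19] M. Rudelson and R. Vershynin. Hanson-Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

[20] G. Sarazin, A. Marrel, S. Da Veiga, and V. Chabridon. Independence test based on total-order HSIC-ANOVA indices. In *53èmes Journées de Statistique de la SFdS*, 2022.

[21] G. Sarazin, A. Marrel, S. Da Veiga, and V. Chabridon. New insights into the feature maps of Sobolev kernels: application in global sensitivity analysis, 2023. Preprint.

[22] R. J. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[23] I. H. Sloan and H. Woźniakowski. When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? *Journal of Complexity*, 14(1):1–33, 1998.

[24] B. Sudret. Global sensitivity analysis using polynomial chaos expansions. *Reliability Engineering & System Safety*, 93(7):964–979, 2008.

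[25] R. Vershynin. Concentration inequalities for random tensors. *Bernoulli*, 26(4):3139–3162, 2020.

## Appendix A. Proofs

### A.1. Proof of Proposition 4.2

Let $\bar F_l(z)$ be the expectation of $F_l(z,z')$ over a random run $z'$. Hoeffding's variance formula [22, Section 5.2] gives
$$\mathbb V(U_l)\lesssim\mathbb E\bar F_l^2/n+\mathbb E F_l^2/n^2. \tag{A.1}$$
Let $\widetilde U_l$ be the statistic computed after the first coordinates have been redrawn. It is again a U-statistic of independent, identically distributed observations, and $\mathbb E\,v_l=\mathbb E\,\widetilde U_l^2$.

*The statistic $U_0$.* Since $k$ is bounded and centered, $\mathbb E(1+\gamma k(X_i,X_i'))^4\le1+C\gamma^2$. By (2.3), $\mathbb E\,K_Y(Y,Y')^4\lesssim1$. The Cauchy-Schwarz inequality gives
$$\mathbb E F_0^2\lesssim(1+C\gamma^2)^{d/2}\lesssim1,$$
both before and after redrawing. The function $F_0$ is a positive definite kernel. If $\mathcal T$ is its integral operator for the law of one run, then
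$$\mathbb E\bar F_0^2=\|\mathcal T\mathbf 1\|^2\le\|\mathcal T\|_{\rm op}\langle\mathcal T\mathbf 1,\mathbf 1\rangle\le(\mathbb E F_0^2)^{1/2}H_\gamma .$$
Hence $\mathbb V(U_0)\lesssim s_0H_\gamma+s_0^2$. After redrawing, $\bar F_0=0$, so $\mathbb E\,v_0\lesssim s_0^2$.

*The cross statistics.* Let $P$ be the projection with kernel $L_{m-l}$. Then
$$\bar F_l(z)=\tfrac12\,y\,\big[\psi_0(x_1)\,Pf_l(x_{-1})+\psi_l(x_1)\,Pf_0(x_{-1})\big].$$
The Cauchy-Schwarz inequality and (2.3) give $\mathbb E\bar F_l^2\lesssim1$. The kernel $L_{m-l}$ is a polynomial of degree at most $2m$, with $\|L_{m-l}\|^2=\operatorname{rank}P\le d^{m-l}$. The same two inequalities give $\mathbb E F_l^2\lesssim d^{m-l}$. By (A.1), $\mathbb V(U_l)\lesssim s_l^2$.

After redrawing, $f_l$ is replaced by $0$ and $f_0$ by $\mathbb E[Y\mid X_{-1}]$, because $\int\psi_l=0$ and $\int\psi_0=1$. So $\mathbb E\,\widetilde U_l=0$, the same bounds apply, and $\mathbb E\,v_l\lesssim s_l^2$.

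*Conclusion.* For every $l$, Markov's inequality gives $10\,m\,v_l\le Cs_l^2$ with probability at least $0.98$. If $|\mathbb E\,U_l|>Ks_l$ with $K$ large, Chebyshev's inequality gives $|U_l|\ge Ks_l/2$ with probability at least $0.98$. It remains to take $K^2>4C$. $\square$

### A.2. Proof of Proposition 5.1

*Proof of (a).* Let $\Phi_a$ be the value of $\Phi$ at run $a$, and let $D_a$ be its squared distance to the span of the other values. If all $D_a$ are positive, then $N$ is invertible and $\Omega_{aa}=1/D_a$. We bound $D_a$ by revealing one block at a time, in the spirit of [25].

Condition on the other runs. Then $D_a=\Phi_a^TP\Phi_a$, where $P$ is an orthogonal projector of rank at least $M^q/2$. Let $D^{(l)}$ be the conditional expectation of $D_a$ given the first $l$ blocks of run $a$. We have $D^{(0)}=\operatorname{tr}(P)/M^q\ge1/2$ and $D^{(q)}=D_a$. Moreover
$$D^{(l)}=M^{-1}(\xi^{[l]})^TC_l\,\xi^{[l]},\qquad D^{(l-1)}=M^{-1}\operatorname{tr}C_l,$$
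where $C_l$ depends only on the earlier blocks and $0\preceq C_l\preceq3^{q-1}I$.

For independent centered coordinates with unit variance, bounded by $\sqrt3$, the Hanson-Wright inequality [19] states that
$$\mathbb P\big(|\xi^TC\xi-\operatorname{tr}C|>u\big)\le2\exp\Big[-c\min\Big(\frac{u^2}{\|C\|_F^2},\frac u{\|C\|_{\rm op}}\Big)\Big].$$
With $u=M/(4q)$, it gives $\mathbb P(D_a<1/4)\le2qe^{-cM}$. A union bound over the $n\le M^q$ runs proves (a), since $M$ is large.

*Proof of (b).* The design has the same law in both experiments. Given the design, the outputs are centered Gaussian with covariance matrices $\Sigma_0,\Sigma_1\succeq N$. Their difference is $\eta^2\boldsymbol\Delta$, where $\boldsymbol\Delta$ is the matrix of $\Delta$ at the design points.

For positive definite matrices, [11, Theorem 1.1] bounds the total variation distance by $\frac32\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_F$. On $\mathcal E$ one has $\Sigma_0^{-1}\preceq\Omega$, so this is at most
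$$\tfrac32\,\eta^2\big[\operatorname{tr}(\Omega\boldsymbol\Delta\Omega\boldsymbol\Delta)\big]^{1/2}.$$

The matrices $N$ and $\boldsymbol\Delta$ are independent. Changing the sign of the first block in some runs replaces $N$ by $SNS$, where $S$ is a diagonal sign matrix. This preserves the law of $N$ and the event $\mathcal E$. Averaging over all $S$ turns the trace into
$$\sum_a\Omega_{aa}^2\boldsymbol\Delta_{aa}^2+\sum_{a\ne a'}\big(\Omega_{aa}\Omega_{a'a'}+\Omega_{aa'}^2\big)\boldsymbol\Delta_{aa'}^2+\sum_{a\ne a'}\Omega_{aa'}^2\boldsymbol\Delta_{aa}\boldsymbol\Delta_{a'a'}.$$
Given $N$, the last sum has zero mean, because the $\boldsymbol\Delta_{aa}$ are independent and centered. On $\mathcal E$, all entries of $\Omega$ are at most $4$ in absolute value. The total variation distance between the two laws of the data is therefore at most
$$0.01+6\eta^2\big[n\,\mathbb E\Delta(X,X)^2+2n^2\,\mathbb E\Delta(X,X')^2\big]^{1/2}.$$
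By (5.1), this is below $0.1$ for a small constant $\eta$. $\square$

### A.3. Proof of the lower bound in Theorem 3.4

We keep the notation of Section 5.1, with $q=m$ and $\xi=\xi^{[q+1]}$. For real $\theta$, put
$$S_\theta=\sqrt{2/M}\,\sum_{l=1}^M\cos(\theta+2\pi l/M)\,\xi_l .$$
This variable is centered, has unit variance, and is bounded by $\sqrt{6M}$.

*Step 1: the law of $S_\theta$ is within $Ce^{-cM}$ of that of $S_0$ in total variation.* With $\operatorname{sinc}z=\sin z/z$, the characteristic function of $S_\theta$ is
$$\varphi_\theta(s)=\prod_{l=1}^M\operatorname{sinc}\big(\sqrt{6/M}\,s\cos(\theta+2\pi l/M)\big).$$
It is entire and $2\pi/M$-periodic in $\theta$. Since $|\operatorname{sinc}z|\le e^{|z|^2/6}$, it is bounded by $e^{3s^2}$ on the strip $|\operatorname{Im}\theta|\le1$. Its Fourier coefficient at frequency $jM$ is thus at most $e^{3s^2-|j|M}$. For $s^2\le M/6$, this gives $|\varphi_\theta(s)-\varphi_0(s)|\lesssim e^{-M/2}$.

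The squared cosines have average $1/2$, so at least $M/3$ of the cosines have modulus at least $1/2$. For $s^2>M/6$, each corresponding factor has modulus at most $\min(0.96,\sqrt M/|s|)$. Hence $|\varphi_\theta(s)|\le0.96^{M/3-2}M/s^2$ on this range.

Altogether $\int|\varphi_\theta-\varphi_0|\lesssim e^{-cM}$. Fourier inversion and the bound on the supports prove Step 1.

*Step 2: a slow rotation.* Let $p=m-1$, and let $z_1,\dots,z_p$ be the roots of $1+z^{2p}$ in the lower half-plane. The polynomial $\Theta(z)=\prod_j(z-z_j)$ is Butterworth's [4], up to a rotation of the variable. It satisfies $|\Theta(t)|^2=1+t^{2p}$ for real $t$. Moreover $\Theta'(0)/\Theta(0)=-\sum_j1/z_j\neq0$, because each $1/z_j$ has positive imaginary part.

With $\lambda=n^{-1/(4p)}$, define $h_0=S_0$ and
$$h_1=\sqrt{2/M}\,\sum_{l=1}^M\operatorname{Re}\big(\Theta(\lambda t)\,e^{2\pi\mathrm il/M}\big)\,\xi_l=|\Theta(\lambda t)|\,S_{\arg\Theta(\lambda t)} .$$
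Then $h_1\in\mathcal G_m$ and $\|h_1\|^2\le2$. The coefficient of $t$ in $h_1$ has squared norm $\lambda^2|\Theta'(0)|^2$. Take $\eta=0.1$. By (2.2) and Markov's inequality for $\|g_\star\|^2$, with probability at least $0.99$,
$$\tau(g_\star+\eta h_1)\gtrsim\lambda^2=n^{-1/(2m-2)}.$$

*Step 3: comparison of the laws of the pairs $(X_1,Y)$.* By Step 1, replacing $h_1$ by $|\Theta(\lambda t)|S_0$ changes the joint law of the $n$ pairs by at most $Cne^{-cM}\le0.01$ in total variation.

After this replacement, condition on the whole design. The two output vectors are Gaussian with the same covariance $N$. Their means differ by the vector $\omega$ whose entries are the values of $\eta(|\Theta(\lambda t)|-1)S_0$ at the runs. By Pinsker's inequality, the conditional distance is at most $\frac12(\omega^T\Omega\,\omega)^{1/2}$ on $\mathcal E$.

The entries of $\omega$ are centered, independent of each other and independent of $N$. Their variance is at most $\eta^2/(4n)$, since $0\le|\Theta(\lambda t)|-1\le\delta/2$. Thus $\mathbb E[\mathbf 1_{\mathcal E}\,\omega^T\Omega\,\omega]\le\eta^2$.

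The laws of the pairs under $g_\star+\eta h_0$ and $g_\star+\eta h_1$ are therefore within $0.02+\eta/2<0.1$. As in the proof of Corollary 5.2, no test based on these pairs detects $c\,n^{-1/(2m-2)}$. $\square$
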